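# Data Reconstruction: Lower Bounds from Neuron Collapse at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Wang, Qian and Lei proved that a KKT point of a two-layer network with activation $t^\alpha$, $\alpha\ge3$, determines linearly independent margin samples if its neurons satisfy an interpolation condition. They conjectured that spectrally isolated samples remain approximately recoverable without it. We show that no amount of width can replace this condition.

On $n$ linearly independent unit samples with bounded condition number, every maximum-margin network has $O(1)$ nonzero neurons. For randomly oriented data, no attack then recovers more than $O(1)$ samples, even approximately. For every odd $\alpha$ we give a counterexample to the spectral conjecture. We also determine the limit of gradient flow from a small first layer on nearly orthogonal data. With small output weights, $\log_2 n+O(1)$ neurons survive for odd $\alpha$ and at most two for even $\alpha$, and again only $O(1)$ samples can be recovered. With large output weights, the same data and width yield one neuron aligned with each sample.

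## 1 Introduction

The weights of a trained network can expose its training set. Haim et al. (2022) demonstrated this by inverting the KKT conditions that hold at the limit of gradient flow on homogeneous networks (Lyu and Li, 2020; Ji and Telgarsky, 2020).

Shen et al. (2026) gave a sufficient condition for the inversion to succeed. For the activation $t^\alpha$ in dimension $d$, their Theorem 4.1 recovers linearly independent unit margin samples whenever the first-layer weights satisfy

$$\operatorname{rank}\big[(W_j^\top W_l)^{\alpha-1}\big]_{j,l}=N:=\binom{d+\alpha-2}{\alpha-1}. \tag{1.1}$$

They present (1.1) as a moderate requirement on the width. However, it needs $N$ neurons that are nonzero *after training*, and width gives only an upper bound on that number. This raises two questions.

*Question 1. Width: Can enough width make the samples recoverable from a maximum-margin network, at least approximately or in part?*

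For well-conditioned data the answer is no, apart from a bounded number of samples. The number of nonzero neurons is bounded in terms of $\alpha$ and the condition number alone. Even a sample that dominates the spectrum of the data tensor can stay hidden.

*Question 2. Training: How many samples can be recovered from the KKT point that gradient flow actually reaches?*

Gradient flow need not find the maximum margin, so this requires a separate analysis. On nearly orthogonal data we show that the limit partitions the training set, and that each surviving neuron stores the signed sum of one block. The block sizes determine what can be recovered.

Our contributions are the following.

- We prove that maximum-margin networks have $O(\chi^\alpha\log 2\chi)$ nonzero neurons, where $\chi$ is the condition number of the Gram matrix. This yields a lower bound against all attacks (Theorem 4.1).
- We refute the spectral conjecture of Shen et al. for every odd $\alpha\ge3$ (Theorem 4.2).
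- We identify the limit of gradient flow in two regimes of initialization (Theorem 5.1). For odd $\alpha$ and small output weights, the number of samples recoverable to correlation $\rho$ has order $\rho^{-2}$, with matching upper and lower bounds (Theorem 5.2).

## 2 Related Work

**Dataset reconstruction.** Buzaglo et al. (2023) extended the KKT attack to multiclass problems and weight decay. Recovery guarantees that improve with width are known for kernel and random-feature models (Loo et al., 2024; Iurada et al., 2025; Tansley et al., 2026) and for weight decay anchored at a known reference (Tansley and Cartis, 2026). We work in the model of Shen et al. (2026). Our results do not contradict their theorem. They show that its hypothesis fails, and that the conclusion can fail with it.

**Limits of reconstruction.** Refael et al. (2025) construct alternative KKT datasets for ReLU networks by merging and splitting samples within an activation region. The closest work is Tansley and Cartis (2026, Proposition 3.4), on non-polynomial activations with weight decay. Under a nondegeneracy assumption, they bound the number of distinct neurons by a constant depending on $n$ and $d$. They obtain non-uniqueness *if* that number is small and a rank condition holds. For power activations we prove that the number is small, and we exclude approximate recovery by an attacker who knows the data distribution. The use of rotation invariance for lower bounds is classical (Ng, 2004).

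**Sparsity and small initialization.** Homogeneity of degree above two turns the squared norm into a concave penalty (Gunasekar et al., 2018). The usual concavity argument then gives at most $n$ neurons; see Nakhleh and Nowak (2025) for $\ell^p$ penalties. Theorem 4.1 removes the dependence on $n$. Rank at most two is known for leaky ReLU networks on nearly orthogonal data (Frei et al., 2023), and collapse to two directions for ReLU regression on orthogonal data (Boursier et al., 2022).

Our dynamical analysis borrows the change of variables used for deep diagonal models (Gissin et al., 2020), and the picture of dormant neurons that activate in turn (Ge et al., 2021; Kunin et al., 2025). The fact that about $\log n$ random sign patterns cover all samples also underlies the ReLU convergence result of Dana et al. (2025).

## 3 Problem Setup

**Setup.** Fix an integer $\alpha\ge3$. Positive constants $c,C$ depend only on $\alpha$. The network is

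$$\Phi(\theta;x)=\sum_{j=1}^m a_j(W_j^\top x)^\alpha,\qquad \theta=(a,W),\quad m\ge2,$$

and $k$ denotes its number of nonzero neurons. The samples $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, are linearly independent unit vectors with labels $y_i=\pm1$. Their Gram matrix $G$ has condition number $\chi$. We write $q_i=y_i\Phi(\theta;x_i)$.

**KKT points.** A *maximum-margin network* is a global minimizer of

$$\tfrac12\|\theta\|^2\quad\text{subject to}\quad q_i\ge1\ \text{ for all } i. \tag{3.1}$$

A *KKT point* is a feasible $\theta$ with $\theta=\sum_i\lambda_i\nabla_\theta q_i$, where $\lambda_i\ge0$ and $\lambda_i(q_i-1)=0$. Minimizers are KKT points, since scaling $\theta$ up increases every margin. Condition (1.1) serves to identify the tensor $\mathcal T=\sum_i\lambda_iy_ix_i^{\otimes\alpha}$.

Training is gradient flow on $\mathcal L=\sum_i\ell(q_i)$, with $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$.

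**Theorem 3.1** (Lyu and Li, 2020; Ji and Telgarsky, 2020). *If $\mathcal L<\ell(0)$ at some time, then $\|\theta(t)\|\to\infty$ and $\theta(t)/\|\theta(t)\|$ converges. A positive multiple $\bar\theta$ of the limit is a KKT point.*

**Attacks.** The data are *randomly oriented* if $x_i=Ox_i^0$ for a fixed labelled configuration and a Haar-distributed orthogonal matrix $O$. Independent uniform samples on the sphere have this form conditionally on $G$.

An *attack* is any randomized map from the released weights to a list of $M$ unit vectors. It may use $G$, the labels and unlimited computation. It *$\rho$-recovers* $x_i$ if some listed vector $\hat x$ has $|\hat x^\top x_i|\ge\rho$. In all statements about attacks, $\rho\in(0,1]$, $\delta\in(0,1/2)$, and

$$d\ge C\rho^{-2}\log(2nM/\delta) \tag{3.2}$$

for a sufficiently large $C$. The list may therefore be exponentially long in $d$.

**Lemma 3.1.** *Suppose the data and released weights are obtained by applying a Haar rotation $O$ to a pair $(X^0,\theta^0)$ independent of $O$. Let $U=\operatorname{span}\{W_j\}$, with orthogonal projection $\Pi_U$. For any attack, the following hold with probability at least $1-\delta$.*

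1. *If $\dim U\le d/2$, every $\rho$-recovered sample has $\|\Pi_Ux_i\|\ge\rho/2$.*
2. *At most $4\|G\|\rho^{-2}\dim U$ samples are $\rho$-recovered.*

*Proof.* Given $(X^0,\theta^0)$, let $O'$ be Haar on the group fixing every $W_j^0$. Replacing $O$ by $OO'$ preserves the joint law and leaves the weights unchanged. Condition on everything but $O'$. The list is then fixed, and $x_i-\Pi_Ux_i$ is uniform on a sphere of radius at most one in $U^\perp$.

A coordinate of a uniform unit vector in $\mathbb R^D$ exceeds $\gamma$ in absolute value with probability at most $2e^{-D\gamma^2/2}$. Taking $\gamma=\rho/2$ and a union bound over $nM$ pairs proves part 1. Part 2 follows from $\sum_i\|\Pi_Ux_i\|^2\le\|G\|\dim U$. It is trivial if $\dim U>d/2$, because $n\le d$. ∎

## 4 Collapse of Maximum-Margin Networks

We begin with orthonormal samples, where the mechanism is easiest to see. We then treat general data and the spectral conjecture. Full proofs are in Appendix A.

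### 4.1 Orthonormal samples

Let $\alpha$ be odd and put $\beta=\alpha/(\alpha+1)$. A neuron in direction $\sum_{i\in B}y_ix_i$ fits the block $B$ with squared norm proportional to $|B|^\beta$. Storing each sample in its own neuron thus costs $n$, while storing only their signed sum costs $n^\beta$.

For general data, merging neurons can lose a factor that depends on $\chi$. It is also unclear whether a large neuron can cheaply absorb a very small one. The next theorem overcomes both difficulties.

### 4.2 Linearly independent samples

**Theorem 4.1.** *For all $n,d,m$ and all labels, every maximum-margin network satisfies*

$$k\le C\chi^\alpha\log(2\chi).$$

*Suppose the data are randomly oriented and the minimizer is selected by a rule that commutes with rotations. Then any attack $\rho$-recovers at most $C\rho^{-2}\chi^{\alpha+1}\log(2\chi)$ samples, with probability at least $1-\delta$.*

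*Proof sketch.* *Step 1.* Merging all neurons below a given size cannot lower the norm. This forces the sizes to decay geometrically.

*Step 2.* Delete the smallest neuron and restore the margins by a random perturbation of the three largest. The perturbation can be chosen to have mean zero, so its expected first-order cost vanishes. It follows that the smallest neuron is comparable to the third largest, and the geometric sequence is short. ∎

For $n\le d/2$ independent uniform samples, standard Gaussian singular value bounds give $\chi\le C$ with probability $1-Ce^{-cd}$. Then $k=O(1)$ at every width, whereas (1.1) requires $k\ge N\asymp d^{\alpha-1}$. The theorem also covers the homogenized problem that Shen et al. use for general polynomial activations, since that problem is (3.1) up to scaling.

### 4.3 A spectrally isolated sample that cannot be recovered

Shen et al. (2026, Section 7) conjecture that samples belonging to spectrally isolated eigenmodes of $\mathcal T$ can be approximately reconstructed when (1.1) fails. They do not quantify isolation. We use a strong form of it, in which $\mathcal T$ has rank one up to a vanishing error. For a symmetric tensor, write $\|\mathcal E\|=\max_{\|w\|=1}|\mathcal E(w,\dots,w)|$.

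**Theorem 4.2.** *Let $\alpha$ be odd, $n$ sufficiently large and $d\ge n$. There is a dataset with $\chi=1+o(1)$ as $n\to\infty$ on which every maximum-margin network, at every width, has exactly one nonzero neuron. All multipliers are positive, and*

$$\mathcal T=\lambda_1\big(x_1^{\otimes\alpha}+\mathcal E\big),\qquad \|\mathcal E\|\le Cn^{-1/(\alpha+1)}.$$

*Nevertheless, in the attack setting of Theorem 4.1 with $\rho>2/\sqrt n$, any attack $\rho$-recovers no sample, with probability at least $1-\delta$.*

The leading eigenvector of $\mathcal T$ has correlation $1-o(1)$ with $x_1$, yet the network hides $x_1$. In the example, $x_1$ has a slightly negative correlation with all the other samples. This inflates its multiplier, but not enough to pay for a separate neuron.

## 5 The Limit of Gradient Flow

### 5.1 Initialization

We initialize independently $a_j(0)=s_jA$, with uniform signs $s_j$ and $A>0$, and $W_j(0)\sim\mathcal N(0,\sigma^2I_d)$. Define

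$$\mu=\max_i\sum_{l\ne i}|G_{il}|,\qquad Q=\frac{n\log m}{\delta},\qquad \kappa=\frac{(\log(1/\sigma))^{1/(\alpha+1)}}{A}.$$

**Assumption 5.1.** We have $\delta\in(0,1/2)$ and, for suitable positive constants $C_0,c_0,\sigma_0$ depending only on $\alpha$,

$$m\ge C_0\log^2(n/\delta),\qquad \sigma\le\sigma_0,\qquad \max\{m,n,A,1/A,1/\delta\}\le\sigma^{-c_0},\qquad \mu\le\sigma^2.$$

Arbitrarily large widths are allowed, with $\sigma$ polynomially small. The last condition holds for orthonormal samples in any dimension $d\ge n$. For independent uniform samples it holds with probability $1-\delta$ once $d\ge2n^2\sigma^{-4}\log(n^2/\delta)$.

### 5.2 The greedy partition

Write $W_j=\sum_iu_{ji}x_i+W_j^\perp$, with $W_j^\perp$ orthogonal to the data. Call a pair $(j,i)$ *eligible* if $s_jy_iu_{ji}(0)^\alpha>0$.

> **Algorithm 1: Greedy partition.** Set $R_0=[n]$. For $r=1,2,\dots$, while $R_{r-1}\neq\emptyset$:
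>
> 1. Let $(j_r,i_r)$ maximize $|u_{ji}(0)|$ over the eligible pairs with $i\in R_{r-1}$.
> 2. Give neuron $j_r$ the block $B_{j_r}=\{i\in R_{r-1}:(j_r,i)\text{ is eligible}\}$.
> 3. Set $R_r=R_{r-1}\setminus B_{j_r}$.
>
> All other neurons get the empty block.

We say that $\bar\theta$ *stores* a partition $(B_j)$ of $[n]$ if neuron $j$ is zero when $B_j=\emptyset$, and otherwise, for some choice of signs,

$$\Big\|\frac{\bar W_j}{\|\bar W_j\|}-\frac1{\sqrt{|B_j|}}\sum_{i\in B_j}\pm x_i\Big\|\le\sqrt\sigma. \tag{5.1}$$

### 5.3 Convergence and reconstruction

**Theorem 5.1.** *Under Assumption 5.1, in each of the two cases below, the following holds with probability at least $1-\delta$. Gradient flow converges in direction to a KKT point $\bar\theta$ that stores a partition and has all multipliers positive. The error in (5.1) is zero if $\mu=0$.*

*(i) If $\kappa\ge Q^{C_0}$, the partition is that of Algorithm 1. For even $\alpha$, its blocks are the label classes. For odd $\alpha$,*

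$$|k-\log_2n|\le C\log(1/\delta),$$

*and for every $b\in[C\log(1/\delta),n]$, between $b/4$ and $6b$ samples lie in blocks of size at most $b$.*

*(ii) If $\kappa\le Q^{-C_0}$ and $m\ge C_0n^2/\delta$, all nonempty blocks are singletons.*

*Proof sketch.* Each eligible pair has a timer $(\sigma/|u_{ji}|)^{\alpha-2}$. It runs down at a rate proportional to $|a_j||\ell'(q_i)|$.

*Phase I (the race).* When a timer is about to expire, neuron $j$ fits sample $i$. This nearly stops the other timers of that sample. It also raises $|a_j|$ to order at least $\kappa A$, which speeds up the other timers of that neuron. If $\kappa$ is large, the neuron takes all its remaining eligible samples before another neuron activates. For odd $\alpha$ this is about half of the remaining samples. If $\kappa$ is small, the samples run independent races.

*Phase II (infinite time).* An invariant region preserves the assignment and keeps the unused neurons bounded. They therefore vanish in the limit direction. Appendix B gives the details. ∎

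Case (i) includes $A=m^{-1/2}$ with $m\ge(n/\delta)^C$ and polynomially small $\sigma$. On orthonormal data it includes every fixed $A$ as $\sigma\to0$. In case (ii), the normalized neurons are the training samples, up to sign and the error in (5.1).

**Theorem 5.2.** *Consider case (i) of Theorem 5.1 with randomly oriented data. For any attack, each of the following holds with probability at least $1-3\delta$.*

1. *For odd $\alpha$, the attack $\rho$-recovers at most $C(\rho^{-2}+\log(1/\delta))$ samples from $\bar\theta$. Conversely, listing the normalized neurons $\rho$-recovers at least $\rho^{-2}/16$ samples if $C\log(1/\delta)\le\rho^{-2}/4\le n$.*
2. *For even $\alpha$, it $\rho$-recovers no sample from $\bar\theta$ if both classes have more than $16\rho^{-2}$ samples.*
3. *Fix any finite time $t$. Given $a(t)$, and $W(t)$ with independent $\mathcal N(0,\sigma)$ noise added to each entry, it $\rho$-recovers at most $C\rho^{-2}\log(n/\delta)$ samples.*

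**Remark.** Every sample is a support vector here, so none is hidden merely by lying off the margin. Part 3 shows that a lower bound persists at finite time, under noise of vanishing variance.

## 6 Discussion

For power activations, the interpolation condition cannot be replaced by a lower bound on the width, and spectral isolation does not guarantee partial recovery. On nearly orthogonal data, changing only the scale of the output layer moves the trained network from revealing a bounded number of samples to revealing all of them.

Our results require $n\le d$, as does the recovery statement of Shen et al. The dynamical results also require near orthogonality and a first layer much smaller than the second. They leave open the range $Q^{-C_0}<\kappa<Q^{C_0}$. Finally, we make no claim about attacks that read the dormant neurons exactly at finite time. Those neurons have moved, and they may retain information that the KKT point has lost.

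## Appendix A. Proofs for Maximum-Margin Networks

### A.1 Preliminaries and notation

In this appendix, describe neuron $j$ by $s_j=\operatorname{sign}a_j$ and $p_{ji}=|a_j|^{1/\alpha}W_j^\top x_i$. Its output on $x_i$ is $s_jp_{ji}^\alpha$. By linear independence, every $p_j\in\mathbb R^n$ is attainable.

Put $E(p)=p^\top G^{-1}p$. Given $a_j$ and $p_j$, the least value of $\|W_j\|^2$ is $|a_j|^{-2/\alpha}E(p_j)$, attained only in the span of the data. Minimizing $a_j^2+\|W_j\|^2$ over $|a_j|$ gives a constant times $E(p_j)^\beta$. Hence (3.1) is equivalent to minimizing

$$F=\sum_jE(p_j)^\beta\quad\text{subject to}\quad y_i\sum_js_jp_{ji}^\alpha\ge1\ \text{ for all } i. \tag{A.1}$$

At a minimizer, neuron $j$ is nonzero exactly when $p_j\ne0$. Write $E_j=E(p_j)$.

For odd $\alpha$ we may assume $y_i=s_j=1$, by changing the signs of samples and neurons. We will also use

$$t'^\alpha-t^\alpha\ge c\,(t'-t)(|t|+|t'|)^{\alpha-1}\qquad(t\le t',\ \alpha\text{ odd}). \tag{A.2}$$

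Indeed, the difference quotient equals $\alpha\int_0^1(t+s(t'-t))^{\alpha-1}ds$, a homogeneous polynomial that is positive away from the origin.

**Lemma A.1.** *For $p\in\mathbb R^3$ and $z\in\mathbb R$, there is a finitely supported random vector $D\in\mathbb R^3$ with $\mathbb ED=0$ and $\mathbb E\|D\|^2\le Cz^2$, such that every outcome satisfies*

$$\sum_{j=1}^3(p_j+D_j)^\alpha\ge\sum_{j=1}^3p_j^\alpha+z^\alpha. \tag{A.3}$$

*For even $\alpha$, equality holds in (A.3).*

*Proof.* For even $\alpha$, let $t=(p_1^\alpha+z^\alpha)^{1/\alpha}\ge|p_1|$. Take $D_2=D_3=0$, and let $p_1+D_1\in\{t,-t\}$ have mean $p_1$. Its variance is $t^2-p_1^2\le z^2$.

Let $\alpha$ be odd. If $z\le0$, take $D=0$. Otherwise assume $|p_1|=\|p\|_\infty$, and put $r=\max(|p_1|,z)$. Define $e>0$ by $(p_1+e)^\alpha=p_1^\alpha+z^\alpha$. Since $|p_1|+|p_1+e|\ge r$, inequality (A.2) gives

$$e\le Cz^\alpha/r^{\alpha-1}\le Cz^2/r.$$

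The small step $(e,e,e)$ satisfies (A.3). So does each of the three permutations of the jump $r(15,-10,-10)$, because the left side is then at least $(14^\alpha-2\cdot11^\alpha)r^\alpha\ge4r^\alpha$.

The three jumps average to $-\frac53r(1,1,1)$. Take a uniformly chosen jump with probability $e/(e+5r/3)$, and the small step otherwise. Then $\mathbb ED=0$ and $\mathbb E\|D\|^2\le3e^2+255er\le Cz^2$. ∎

### A.2 Proof of Theorem 4.1

For even $\alpha$, apply the argument separately to the neurons of each sign. Both modifications below preserve the total output of that group. For odd $\alpha$, apply it to all neurons. Order the nonzero neurons so that $E_1\ge\dots\ge E_k>0$, and assume $k\ge4$.

**Step 1: geometric decay.** Let $S_l=\sum_{j\ge l}E_j$. Replace neurons $l,\dots,k$ by one neuron with $p'_i=(\sum_{j\ge l}p_{ji}^\alpha)^{1/\alpha}$. The outputs are unchanged. Since $p_i'^2\le\sum_{j\ge l}p_{ji}^2$, we have $E(p')\le\chi S_l$. Optimality gives

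$$E_l^{\beta-1}S_l\le\sum_{j\ge l}E_j^\beta\le(\chi S_l)^\beta.$$

As $\beta/(1-\beta)=\alpha$, this says $S_l\le\chi^\alpha E_l$. Therefore $S_{l+1}\le(1-\chi^{-\alpha})S_l$, and

$$E_k\le\chi^\alpha e^{-(k-3)/\chi^\alpha}E_3. \tag{A.4}$$

**Step 2: no small neuron.** For each $i$, apply Lemma A.1 to $(p_{1i},p_{2i},p_{3i})$ and $z=p_{ki}$. This gives mean-zero perturbations $D_1,D_2,D_3\in\mathbb R^n$ of the three largest neurons. After they are applied, neuron $k$ can be deleted without losing feasibility.

We have $\mathbb E\,E(p_j+D_j)=E_j+\mathbb E\,E(D_j)$. By concavity of $t^\beta$, the expected increase in the cost of the three neurons is at most

$$\sum_{j\le3}\beta E_j^{\beta-1}\,\mathbb E\,E(D_j)\le CE_3^{\beta-1}\|G^{-1}\|\,\|p_k\|^2\le C\chi E_3^{\beta-1}E_k.$$

By optimality, this is at least the saving $E_k^\beta$. Hence $E_k\ge(C\chi)^{-(\alpha+1)}E_3$. Comparison with (A.4) gives $k\le3+C\chi^\alpha\log(2\chi)$.

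The claim about attacks follows from Lemma 3.1, since $\dim U\le k$ and $\|G\|\le\chi$. ∎

### A.3 Proof of Theorem 4.2

**Step 1: the data.** Take all labels equal to $1$. (Other labels are obtained by changing the signs of samples.) Let $\nu=\epsilon n^{1/(\alpha+1)}$ for a small constant $\epsilon$. Let $\gamma\in(0,\nu/(n-1))$ solve

$$\nu-(n-1)\gamma(1+\gamma\nu)=1.$$

Take $x_2,\dots,x_n$ orthonormal, and $x_1$ a unit vector with $x_1^\top x_i=-\gamma$ for $i\ge2$. This is possible because $\|G-I\|=\gamma\sqrt{n-1}=o(1)$. Also $\gamma\nu=o(1)$.

The vector $\psi=(\nu,1+\gamma\nu,\dots,1+\gamma\nu)$ satisfies $G\psi=\mathbf 1$. Thus $E_*:=E(\mathbf 1)=\sum_i\psi_i$ lies in $[n,(1+o(1))n]$.

**Step 2: the minimizer.** Consider a minimizer of (A.1), with $E_1$ largest. Put $R=\sum_{j\ge2}E_j$. The single neuron $\mathbf 1$ is feasible, so

$$E_1^\beta+R^\beta\le F\le E_*^\beta. \tag{A.5}$$

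Feasibility gives $\sum_jp_{ji}^2\ge1$ for every $i$. Hence $(1-o(1))n\le\sum_jE_j\le E_1^{1-\beta}F$. It follows that $E_1\ge(1-o(1))n$, and then (A.5) gives $R=o(n)$.

Let $e_i=(1-p_{1i})_+$ and $r_i=\sum_{j\ge2}p_{ji}^2$, so that $\sum_ir_i\le2R$. When $e_i>0$, feasibility and (A.2) give

$$r_i^{\alpha/2}\ge1-p_{1i}^\alpha\ge c\max(e_i,e_i^\alpha).$$

Thus $e_i\le C\min(r_i^{\alpha/2},r_i^{1/2})\le C\min(r_i,r_i^\beta)$. The function $E^\beta$ is convex because $2\beta>1$. Therefore

$$E_1^\beta-E_*^\beta\ge2\beta E_*^{\beta-1}\psi^\top(p_1-\mathbf 1)\ge-Cn^{\beta-1}(\nu R^\beta+R)=-(C\epsilon+o(1))R^\beta.$$

For small $\epsilon$ and large $n$, this contradicts (A.5) unless $R=0$. Feasibility then gives $p_1\ge\mathbf 1$. Since $\psi>0$, the first inequality in the display forces $p_1=\mathbf 1$.

**Step 3: the tensor and the attack.** The only nonzero neuron is proportional to $\sum_i\psi_ix_i$, and it has the same inner product with every sample. Stationarity and linear independence show that $\lambda$ is a positive multiple of $\psi$. Hence

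$$\mathcal E=\frac{1+\gamma\nu}{\nu}\sum_{i\ge2}x_i^{\otimes\alpha},$$

and orthonormality gives $\|\mathcal E\|\le2/\nu$. Finally, $\|\Pi_Ux_i\|=E_*^{-1/2}\le n^{-1/2}<\rho/2$ for every $i$. Lemma 3.1 completes the proof. ∎

## Appendix B. Proofs for Gradient Flow

### B.1 Preliminaries and notation

Put $P=\sigma^{-c_0}$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le P^CY$ with $C$ independent of $c_0$. Only finitely many exponents $C$ occur. We choose $c_0$ so that every such $P^C$ is at most $\sigma^{-1/10}$. We then choose $\sigma_0$ so that $P$ exceeds $\log(1/\sigma)$ and any required constant. In particular $Q,\kappa\lesssim1$.

It suffices to prove Theorem 5.1 with failure probability $C\delta$, and then rescale $\delta$ and adjust the constants.

Let $g=\ell'/\ell'(0)$. This function is decreasing, with $g(0)=1$ and $g(q)\le2e^{-q}$. For $q\ge0$ it satisfies $g(q)\ge e^{-q}$.

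In this appendix $p_{ji}=W_j^\top x_i$, so $p_j=Gu_j$. The components $W_j^\perp$ are constant. After a constant rescaling of time,

$$\dot u_{ji}=\alpha a_jy_ig(q_i)p_{ji}^{\alpha-1},\qquad \dot a_j=\sum_iy_ig(q_i)p_{ji}^\alpha,\qquad |p_{ji}-u_{ji}|\le\mu\|u_j\|_\infty. \tag{B.1}$$

These equations conserve $\alpha a_j^2-u_j^\top Gu_j$.

### B.2 The random initialization

Let $\xi_{ji}=u_{ji}(0)/\sigma$ and $\tau_{ji}=|\xi_{ji}|^{-(\alpha-2)}$. The rows $\xi_j$ are independent with law $\mathcal N(0,G^{-1})$. By Pinsker's inequality, $\xi$ is within total variation $C\mu\sqrt{mn}\le\delta$ of a standard Gaussian matrix. We treat it as one when bounding probabilities here and in Section B.5.

**Lemma B.1.** *There is a constant $C_1$ such that, with $L=Q^{C_1}$ and $\Delta=1/L$, the following hold with probability $1-C\delta$.*

1. *Every sample $i$ has an eligible neuron. Let $j^*(i)$ be the one with smallest $\tau_{ji}$.*
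2. *All pairs satisfy $\Delta\le\tau_{ji}\lesssim1$, and $\tau_{j^*(i),l}\le L$ for all $i,l$.*
3. *For every nonempty $R\subseteq[n]$, among the eligible pairs with $i\in R$, the smallest $\tau_{ji}$ lies at least $\Delta$ below all the others.*

*Proof.* Part 1 fails with probability at most $n2^{-m}$. Condition on all signs, so that the $|\xi_{ji}|$ are independent half-normal variables.

With probability $1-3\delta$, all of them lie in $[\delta/(mn),\Lambda]$, where $\Lambda=\sqrt{2\log(mn/\delta)}$. For $l\ne i$, the index $j^*(i)$ is independent of the magnitudes in column $l$. For $l=i$, it selects the largest eligible magnitude. So with probability $1-\delta$, we have $|\xi_{j^*(i),l}|\ge\delta/n^2$ for all $i,l$. This gives part 2.

For part 3 it suffices to treat $|R|\le2$. Condition on the position of the largest eligible magnitude and on all the other magnitudes. The largest is then a half-normal variable conditioned to exceed the second largest, $z$. By the Mills ratio bound, its density is at most $z+1$. Thus a gap below $\delta/(n^2(\Lambda+1))$ with $z\le\Lambda$ has probability at most $\delta/n^2$. Take a union bound over $R$, and use $|\frac{d}{dz}z^{-(\alpha-2)}|\ge\Lambda^{-(\alpha-1)}$ on $(0,\Lambda]$. ∎

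Sections B.3 and B.4 are deterministic on this event. Define the *owner* $o(i)$ of sample $i$ by Algorithm 1 in case (i), and by $o(i)=j^*(i)$ in case (ii). Put

$$B_j=o^{-1}(j),\qquad v_i=|u_{o(i)i}|,\qquad b_j=|a_j|.$$

The conservation law gives

$$b_j^2=A^2+u_j^\top Gu_j/\alpha-u_j(0)^\top Gu_j(0)/\alpha, \tag{B.2}$$

and the last term is $\tilde O(\sigma^2)$. Hence $a_j$ never changes sign, and at all times

$$b_j\ge A/2,\qquad c\|u_j\|_2\le b_j\le A+\|u_j\|_2. \tag{B.3}$$

### B.3 Phase I: the race

**Lemma B.2.** *There is a time $t_1$ at which $\mathcal L<\ell(0)$ and $1\lesssim v_i\lesssim1$ for all $i$. Up to that time, $|u_{ji}|\lesssim\sigma$ for all $j\ne o(i)$.*

*Proof.* Measure time in units of $T_0=(\alpha(\alpha-2)A\sigma^{\alpha-2})^{-1}$. Define timers $h_{ji}=(\sigma/|u_{ji}|)^{\alpha-2}$, which start at $\tau_{ji}$, and speeds $\omega_j=b_j/A$. Let $[0,t_*]$ be the longest initial interval of $[0,L+2]$ on which

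$$\sigma^{3/2}\le|u_{ji}|\le P\ \text{ for all pairs},\qquad h_{ji}\ge\Delta/4\ \text{ for } j\ne o(i). \tag{B.4}$$

These inequalities are strict at time zero. We show that they stay strict. All statements below concern times in $[0,t_*]$, and $\varepsilon$ stands for any quantity that is $\tilde O(\sigma^{1/2})$.

By (B.4), we have $p_{ji}=(1+\varepsilon)u_{ji}$ and $b_j\lesssim1$, and $|u_{ji}|\lesssim\sigma$ for $j\neq o(i)$. Equations (B.1) and (B.2) give

$$h_{ji}'=\mp(1+\varepsilon)\,\omega_jg(q_i), \tag{B.5}$$

$$q_i=(1+\varepsilon)b_{o(i)}v_i^\alpha+\tilde O(\sigma^\alpha),\qquad \omega_j^2=(1+\varepsilon)\Big(1+\frac1{\alpha A^2}\sum_{i\in B_j}v_i^2\Big). \tag{B.6}$$

The sign in (B.5) is minus for eligible pairs and plus for the others. In particular each $v_i$ increases. Say that sample $i$ is *caught* by its owner at the time $t^{(i)}$ when $v_i$ reaches $\sigma^{1/2}$. We record four facts.

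**(a)** Before $i$ is caught, $g(q_i)=1+\varepsilon$. Before neuron $j$ catches a sample, $\omega_j=1+\varepsilon$. At all times, $\omega_j\ge1-\varepsilon$. These follow from (B.6).

**(b)** After $t^{(i)}$, every timer of sample $i$ changes by at most $\varepsilon$. Indeed, the owner's timer is at most $\sigma^{1/2}$ at that time and stays positive. So (B.5) gives

$$\int_{t^{(i)}}^{t_*}g(q_i)\le2\sigma^{1/2}, \tag{B.7}$$

and all speeds are $\tilde O(1)$.

**(c)** From time $t^{(i)}+\sigma^{1/4}$ on, $\omega_{o(i)}\ge c\kappa$. By (B.7), at some moment of $[t^{(i)},t^{(i)}+\sigma^{1/4}]$ we have $g(q_i)\le2\sigma^{1/4}$, and so $q_i\ge\frac15\log(1/\sigma)$. By (B.3) and (B.6), $q_i\le Cb_{o(i)}^{\alpha+1}+1$. This proves the claim at that moment. It persists by (B.6), because every $v_l$ increases.

**(d)** At all times, $v_i^{\alpha+1}\le C\log(1/\sigma)$, and hence $\omega_j\le1+Cn\kappa^2+\varepsilon$. To see this, put $z=b_{o(i)}v_i^\alpha\ge cv_i^{\alpha+1}$. In the time variable of (B.1),

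$$\frac{d}{dt}v_i^2\le Cze^{-z/2}.$$

This is at most $\sigma^\alpha$ once $v_i^{\alpha+1}\ge C\log(1/\sigma)$. In that time variable, the whole phase lasts at most $(L+2)T_0\le\sigma^{-\alpha}$, so $v_i^2$ gains at most one more unit.

Fact (d) makes the bound $|u_{ji}|\le P$ strict. By (B.5), all timers stay $\tilde O(1)$. Hence $\sigma\lesssim|u_{ji}|$, which makes the lower bound strict. Ineligible timers increase and stay above $\Delta$. It remains to treat an eligible pair $(j,i)$ with $j\ne o(i)$.

*Case (i).* Write $\tau_r=\tau_{j_ri_r}$, and note that $j_r=j^*(i_r)$. By Lemma B.1, all timers of $j_r$ start at most at $L$, and $\tau_{r+1}\ge\tau_r+\Delta$.

The timers owned by $j_r$ start at least at $\tau_r$. By (a), this neuron catches nothing before time $\tau_r-\varepsilon$, and it catches $i_r$ by time $\tau_r+\varepsilon$. By (c), it catches its whole block by time

$$\tau_r+2\sigma^{1/4}+CL/\kappa\le\tau_r+\Delta/4,$$

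provided $C_0$ is large enough.

Now let $i\in B_{j_r}$. Sample $i$ is ineligible for $j_1,\dots,j_{r-1}$. So $j$ either owns nothing or is selected at a later stage, and it catches nothing before time $\tau_r+\Delta-\varepsilon$. Thus $h_{ji}$ runs at rate $1+\varepsilon$ until $i$ is caught. It starts at least at $\tau_r+\Delta$. With (b), we obtain $h_{ji}\ge3\Delta/4-\varepsilon$.

*Case (ii).* Let $\tau=\tau_{o(i)i}\le L$. By (a), sample $i$ is caught by time $\tau+\varepsilon$. Since $\tau_{ji}\ge\tau+\Delta$, facts (b) and (d) give

$$h_{ji}\ge\tau+\Delta-(1+Cn\kappa^2)\tau-\varepsilon\ge\Delta/2,$$

provided $C_0$ is large enough.

In both cases $t_*=L+2$, and all samples are caught by time $L+1$. By (B.7), there is a time in $[L+1,L+2]$ at which $\sum_ig(q_i)\le2n\sigma^{1/2}$. At that time $\mathcal L<\ell(0)$ and every $q_i\ge1$. Then (B.6) gives $1\lesssim v_i$. ∎

### B.4 Phase II: infinite time

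We return to the time variable of (B.1).

**Lemma B.3.** *For all $t\ge t_1$ and all $i,l,j$, we have $v_l\lesssim v_i$, $b_j\lesssim b_{o(i)}$, and*

$$q_i=(1+\tilde O(\sigma))\,b_{o(i)}v_i^\alpha,\qquad |u_{ji}|\lesssim\sigma v_i\ \text{ if } j\ne o(i). \tag{B.8}$$

*If $B_j=\emptyset$, then $\|u_j\|_\infty\lesssim\sigma$ at all times.*

*Proof.* Choose $\Gamma=P^C\ge P^2$ such that $\Gamma^{-1/3}\le v_i(t_1)\le\Gamma^{1/3}$ for all $i$. Let $V=\max_iv_i$. Consider the longest interval starting at $t_1$ on which

$$V\le\Gamma v_i\ \text{ for all } i,\qquad |u_{ji}|\le\sigma^{1/2}v_i\ \text{ for } j\ne o(i). \tag{B.9}$$

On this interval $|p_{ji}-u_{ji}|\le\mu\Gamma v_i$, so each $v_i$ increases. By (B.3),

$$b_j\le A+\sqrt n\,V\lesssim v_i\le Cb_{o(i)}.$$

This gives the formula for $q_i$. For $j\ne o(i)$, it also gives $|\dot u_{ji}|\lesssim\sigma^{(\alpha-1)/2}\dot v_i\le\sigma\dot v_i$. Integrating, we get $|u_{ji}|\lesssim\sigma v_i$. So the second condition in (B.9) stays strict.

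Suppose the first condition becomes tight for the first time, with $v_i=V=\Gamma v_l$. Then $V\ge\Gamma^{2/3}\ge A$, so every $b_j\le2\sqrt n\,V$. It follows that

$$q_i\ge cV^{\alpha+1},\qquad 0<q_l\le4\sqrt n\,\Gamma^{-\alpha}V^{\alpha+1}\le q_i/2.$$

Therefore

$$\frac{\dot v_i/v_i}{\dot v_l/v_l}\le C\,\frac{b_{o(i)}}{b_{o(l)}}\,\Gamma^{\alpha-2}e^{-q_i/2}\le C\sqrt n\,\Gamma^{\alpha-1}e^{-c\Gamma^2}<1.$$

So $v_i/v_l$ is strictly decreasing at that time, a contradiction. Hence (B.9) holds forever.

Finally, $\dot v_i\ge cAv_i^{\alpha-1}g(q_i)$ and $\alpha\ge3$. Thus

$$\int_{t_1}^\infty g(q_i)\,dt\le \frac{C}{A\,v_i(t_1)^{\alpha-2}}\lesssim1.$$

Let $B_j=\emptyset$. As long as $\|u_j\|_\infty\le\sigma^{1/2}$, equations (B.1) and (B.3) give $|\dot u_{ji}|\lesssim\sigma g(q_i)$. So $\|u_j\|_\infty$ stays $\tilde O(\sigma)$ and never reaches that threshold. ∎

**The limit.** Theorem 3.1 applies at time $t_1$. Since $\|\theta(t)\|\to\infty$, the components $W_j^\perp$ and the neurons with $B_j=\emptyset$ vanish in $\bar\theta$. The other estimates of Lemma B.3 are scale invariant and pass to $\bar\theta$. Feasibility and (B.8) then give $\bar v_i>0$ for every $i$.

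By linear independence, stationarity reads

$$\bar u_{ji}=\alpha\bar a_j\lambda_iy_i\,\bar p_{ji}^{\alpha-1}. \tag{B.10}$$

Taking $j=o(i)$ shows that $\lambda_i>0$, and so $\bar q_i=1$. By (B.8), $\bar v_i=(1+\tilde O(\sigma))\,\bar b_{o(i)}^{-1/\alpha}$. Thus the owned coordinates of a neuron have equal magnitudes up to relative error $\tilde O(\sigma)$. Its other coordinates are smaller by a factor $\tilde O(\sigma)$. This proves (5.1).

If $\mu=0$, then $\bar p=\bar u$. By (B.10), any nonzero $\bar u_{ji}$ satisfies $\bar b_j|\bar u_{ji}|^{\alpha-2}=\bar b_{o(i)}\bar v_i^{\alpha-2}$. Lemma B.3 rules this out for $j\ne o(i)$. Hence $\bar v_i=\bar b_{o(i)}^{-1/\alpha}$, and (5.1) holds with zero error.

### B.5 The law of the partition

*Case (ii).* Given the signs $s_j$, the columns of $\xi$ choose their owners independently. For odd $\alpha$, all $m$ neurons are equally likely. For even $\alpha$, all neurons with $s_j=y_i$ are equally likely, and both signs occur at least $m/4$ times with probability $1-2e^{-m/8}$. So two samples share an owner with probability at most $2n^2/m+2e^{-m/8}\le C\delta$.

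*Case (i), even $\alpha$.* Eligibility means $s_j=y_i$. Each stage of Algorithm 1 therefore removes a whole class.

*Case (i), odd $\alpha$.* The variables $\zeta_{ji}=s_jy_i\xi_{ji}$ are independent standard normals. Let $\Psi$ be their distribution function.

Stage $r$ finds the largest entry $\zeta_r$ in the unused rows and the columns $R_{r-1}$. It then reveals the rest of that row. By induction, given the history and the position and value of this maximum, the other entries of the submatrix are independent normals conditioned to lie below $\zeta_r$. If $\zeta_r>0$, it follows that

$$|R_r|\sim\operatorname{Bin}(|R_{r-1}|-1,\pi_r),\qquad \pi_r=\frac1{2\Psi(\zeta_r)}.$$

Put $\eta=\log(n/\delta)/m$. With probability $1-\delta$, every column maximum $z$ has $\Psi(z)\ge e^{-\eta}\ge3/4$. On this event each $\zeta_r$ is a column maximum, because the used rows are negative on $R_{r-1}$. Hence

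$$1/2\le\pi_r\le e^\eta/2\le2/3.$$

Let $Y_r=|R_r|$ as long as the stages satisfy these bounds, and afterwards continue with fresh fair coins. Then, conditionally on the past, $Y_r\sim\operatorname{Bin}((Y_{r-1}-1)_+,\pi_r)$ with $\pi_r$ always in the stated range.

*Upper bound on $k$.* For $r=\lceil\log_2(n/\delta)\rceil$, Assumption 5.1 gives $\eta r\le1$. So $\Pr(Y_r>0)\le n2^{-r}e^{\eta r}\le e\delta$.

*Lower bound on $k$.* The process $Y_r$ stochastically dominates the chain with $\pi_r\equiv1/2$. By induction, that chain has mean in $[n2^{-r}-1,\,n2^{-r}]$ and variance at most $n2^{-r}$. If $r=\lfloor\log_2(\delta n)\rfloor\ge0$, Chebyshev's inequality gives $\Pr(Y_r=0)\le4\delta$. If $\delta n<1$, the lower bound is trivial.

*Block sizes.* Given $Y_{r-1}=y$, Hoeffding's inequality gives $Y_r\in[y/4,5y/6]$ except with probability $Ce^{-cy}$. Each positive value $y$ is visited at most once. So with probability $1-\delta$, this holds at every stage with $y\ge C\log(1/\delta)$.

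A stage with $|R_{r-1}|>6b$ then produces a block larger than $b$. Thus at most $6b$ samples lie in blocks of size at most $b$. Conversely, the first $R_r$ of size at most $b$ has size at least $b/4$, and all its samples lie in such blocks. This completes the proof of Theorem 5.1. ∎

### B.6 Proof of Theorem 5.2

The initialization is rotation invariant and the flow commutes with rotations. So Lemma 3.1 applies to $\bar\theta$, which we set to zero if it is undefined. On the event of Theorem 5.1, condition (3.2) gives $k\le d/2$.

**Parts 1 and 2.** By (5.1), the Gram matrix of the normalized nonzero neurons is within $Cn\sqrt\sigma$ of the identity. The inner product of $x_i$ with its normalized owner is $\pm|B_{o(i)}|^{-1/2}+O(\sqrt\sigma)$. With any other normalized neuron it is $O(\sqrt\sigma)$. Therefore

$$\|\Pi_Ux_i\|\le2|B_{o(i)}|^{-1/2}.$$

By Lemma 3.1, only samples in blocks of size at most $16\rho^{-2}$ can be $\rho$-recovered. Conversely, a sample in a block of size at most $\rho^{-2}/4$ is $\rho$-recovered by its normalized owner. Theorem 5.1(i) counts both sets.

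**Part 3.** The event of Theorem 5.1 depends only on $s$ and $u(0)$. On it, let $J=\{j:B_j\ne\emptyset\}$. Otherwise let $J=[m]$. Define $\theta'$ from $\theta(t)$ by setting $W_j=0$ for $j\notin J$. Lemma 3.1 applies to $\theta'$, and on the event it bounds the number of recovered samples by $8\rho^{-2}k\le C\rho^{-2}\log(n/\delta)$.

An attacker holding $\theta'$ can simulate the noisy release. It adds the prescribed noise to the rows in $J$, and draws the other rows from $\mathcal N(0,(\sigma+\sigma^2)I_d)$.

To compare the two releases, condition on the data, $s$, $u(0)$ and the initial rows in $J$. The true noisy rows outside $J$ are then independent Gaussians. On the orthogonal complement of the data, their law agrees with the simulation. On the span of the data, they have covariance $\sigma I_n$ and, by Lemma B.3, a mean of norm $\tilde O(\sigma)$.

The total Kullback–Leibler divergence is therefore $\tilde O(\sigma)$. By Pinsker's inequality, the true and simulated releases, each taken jointly with the data, differ in total variation by $\tilde O(\sigma^{1/2})\le\delta$. ∎
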